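\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}

\begin{document}

\title{Minimax neural estimation of $f$-divergences by gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural estimators of the Kullback--Leibler divergence and of mutual information train a critic network and evaluate a variational objective. Their $n^{-1/2}$ guarantees are proved for the exact maximizer of a non-convex problem and, over smoothness classes in dimension $d$, require more than $d/2$ derivatives. We construct an estimator whose networks are trained by plain gradient descent, and we bound its entire error, optimization included. It trains $O(\log n)$ critics in the lazy regime for almost $n$ steps and uses their disagreement to remove the bias caused by overfitting. Suppose that the log density ratio is bounded and $s$-H\"older on a support of Minkowski dimension $d_*$, the two distributions being otherwise arbitrary. With two-layer networks of width $n$, and without knowledge of $s$ or $d_*$, the error is $O(n^{-1/2})+\tilde O(n^{-2s/d_*})$, and the estimator is asymptotically efficient whenever $s>d_*/4$. We also prove that no estimator improves on this rate by more than a logarithmic factor.
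\end{abstract}

{\small{\bf Keywords:} $f$-divergence, Mutual Information, Neural Estimation, Lazy Training, Minimax Rate}

\section{Introduction}

Estimating a divergence between two distributions from samples is a basic task in generative modeling, representation learning and dependence analysis. A popular approach writes the divergence as a supremum over test functions \cite{nwj} and parameterizes the test function, called the critic, by a neural network \cite{fgan,mine}. The error then has three sources: the network only approximates the optimal critic, the expectations are replaced by sample averages, and training need not find the best network.

The first two sources are well understood. Sreekumar and Goldfeld \cite{sg} proved that the exact empirical maximizer over a class of shallow networks attains the parametric rate $n^{-1/2}$. Their analysis leaves the optimization error open, and recent accounts still take a bound on it as an input \cite[Section 9.10]{found}. The best guarantee we know of for an actual training algorithm has order $n^{-1/3}$ \cite{fl}. There is also a statistical gap. Over smoothness classes, even the exact maximizers in \cite{nwj,sg} are only known to reach the parametric rate with more than $d/2$ derivatives, whereas the classical threshold for integral functionals is $d/4$ \cite{bm,laurent}. We therefore ask whether networks trained by gradient descent, in polynomial time, can estimate a divergence as accurately as any estimator.

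We answer this affirmatively for smooth density ratios. The obstacle is that a variational estimate loses the squared error of its critic, and this includes the critic's variance. Stopping early leaves a large bias, and training longer leaves a large variance. Our estimator trains long and then removes the contribution of the variance. In the lazy regime a critic is almost linear in its labels, so its noise has mean zero given the inputs. Products of independently trained critics thus have no noise-induced bias, and an analytic objective can be assembled from such products.

Our contributions are the following.
\begin{enumerate}
\item We give an end-to-end error bound for any architecture satisfying a local smoothness condition (Theorem \ref{thm:main}). The estimator differs from an oracle that knows the density ratio by $o(n^{-1/2})$ plus an approximation term. The bound involves neither the dimension nor the number of parameters.
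\item For an explicit two-layer network we obtain the rate $O(n^{-1/2})+\tilde O(n^{-2s/d_*})$, with asymptotic efficiency when $s>d_*/4$ (Theorem \ref{thm:holder}). Only the ratio has to be smooth, and the distributions need not have Lebesgue densities.
\item We prove a lower bound for all estimators that matches this rate up to logarithms for every $s>0$ (Theorem \ref{thm:lower}).
\end{enumerate}

\subsection{Related works}

Nguyen, Wainwright and Jordan \cite{nwj} analyzed the variational estimator over nonparametric classes and obtained the parametric rate for ratios of smoothness above $d/2$. The neural guarantees of \cite{sg} hold over Barron-type classes, which contain the functions with somewhat more than $d/2$ derivatives. These classes also contain rougher functions, and we discuss them in Section \ref{sec:lower}. Foss and Lamperski \cite{fl} train the output layer of a random-feature network of width $m$ for $n$ stochastic steps and obtain the error $O(m^{-1/2}+n^{-1/3})$.

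Outside neural estimation, the threshold $d/4$ and the lower bound $n^{-4s/(4s+d)}$ below it go back to work on functionals of one smooth density \cite{bm,laurent}. The threshold was reached for R\'enyi divergences in \cite{kkpw}, and estimators for broad families of divergences attain the parametric rate above $d/2$ \cite{kand,moon,bs}. These works assume that each density is smooth, which we do not. On the other hand, \cite{bs} allows unbounded ratios, which we exclude.

The closest work in method concerns bilinear, or doubly robust, functionals. For these, efficiency above $d/4$ without a smooth design is obtained by higher-order influence functions \cite{robins,liu}, or by undersmoothing two regressions on separate samples \cite{nr,mcclean}. The exponent $2s/d$ also appears in that literature. We take the idea of undersmoothing on separate samples from \cite{nr}. Removing bias by a Taylor expansion with independent factors is likewise known \cite{zlz,kl}. Our analysis combines the two ideas for a non-polynomial functional while controlling the bias of the critics only in $L^2$, which is the control that gradient descent provides. The lower bound uses the moment-matching method \cite{lns,wy}.

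Lazy training was identified in \cite{cob}, following the neural tangent kernel \cite{jacot}. Repasky, Cheng and Xie \cite{rcx} observed that the weight of an $L^2$ penalty on a critic acts as the output scale of \cite{cob}, and we use the penalty in this way. Lemma \ref{lem:lazy} is a crude discrete-time version of the linearization bounds in \cite{cob,rcx,bl}. Least-squares fitting of density ratios is due to \cite{khs}, and Proposition \ref{prop:linear} uses the spectral calculus of early stopping \cite{yrc}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm. The norm and inner product of $L^2(\mu)$ carry the subscript $\mu$. A scalar subtracted from a vector is subtracted from each entry. The symbol $\tilde O$ hides powers of $\log n$. For $z\in\R^J$, the elementary symmetric means are
\[
U_k(z)=\binom Jk^{-1}\sum_{S\subset\{1,\dots,J\},\,|S|=k}\ \prod_{j\in S}z_j,\qquad U_0=1.
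\]

\section{Background}

\subsection{Variational form of an $f$-divergence}

Let $P$ and $Q$ be distributions on a space $\calX$. We observe $n$ independent samples from each and wish to estimate
\[
D=\E_Q f(\rho),\qquad \rho=dP/dQ .
\]
Put $\mu=(P+Q)/2$ and $\eta=\rho/(1+\rho)$, so that $dP=2\eta\,d\mu$ and $dQ=2(1-\eta)\,d\mu$.

\begin{assumption}\label{as:f}
The function $f$ is convex and real-analytic on $(0,\infty)$, with $f(1)=0$. For a known $c\in(0,1/2)$, we have $c\le\eta\le1-c$.
\end{assumption}

The condition on $f$ covers the Kullback--Leibler (KL), $\chi^2$, squared Hellinger, Jensen--Shannon and $\alpha$-divergences. For $u\in(0,1)$ and $t=u/(1-u)$, define
\[
\psi_1(u)=f'(t),\qquad \psi_0(u)=f(t)-tf'(t).
\]
The objective of \cite{nwj} is $F(g)=\E_P\psi_1(g)+\E_Q\psi_0(g)$, and $F(\eta)=D$. Since $\psi_0'=-t\psi_1'$,
\begin{equation}\label{eq:orth}
\eta\,\psi_1'(u)+(1-\eta)\psi_0'(u)=\frac{\psi_1'(u)}{1-u}\,(\eta-u).
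\end{equation}
Let $I=[c/2,1-c/2]$. By analyticity and compactness, there are $M>0$ and $r\in(0,c/2]$, depending only on $f$ and $c$, such that
\begin{equation}\label{eq:cauchy}
|\psi_y^{(k)}(u)|/k!\le M(4r)^{-k}\qquad(u\in I,\ k\ge0,\ y\in\{0,1\}).
\end{equation}
For the KL divergence, $\psi_1(u)=1+\log t$, $\psi_0(u)=-t$, and one may take $r=c/8$.

\subsection{The bias of a single critic}\label{sec:single}

Suppose that $f''>0$ and that $g$ takes values in $I$. Integrating \eqref{eq:orth} shows that $D-F(g)$ is comparable to $\|g-\eta\|_\mu^2$. Hence an estimator that fits one such critic and evaluates $F$ on held-out data has a bias of order $\E\|g-\eta\|_\mu^2$. When $Q$ is uniform on $[0,1]^d$, recovering an $s$-H\"older $\eta$ is a density estimation problem with minimax squared risk of order $n^{-2s/(2s+d)}$ (see, e.g., \cite{tsy}). Such an estimator therefore cannot attain the parametric rate for $s<d/2$, however its critic is trained.

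\section{Method}

\subsection{Training the critics}

Set
\begin{equation}\label{eq:tuning}
J=\lceil\log_2n\rceil,\qquad N=\lfloor n/J^2\rfloor,\qquad T=\lfloor N/J^2\rfloor .
\end{equation}
For each $i\le JN$, toss a fair coin $Y_i\in\{0,1\}$. Let $X_i$ be the $i$-th sample from $P$ if $Y_i=1$, and the $i$-th sample from $Q$ otherwise. The pairs $(X_i,Y_i)$ are i.i.d., with $X_i\sim\mu$ and $\E[Y_i\mid X_i]=\eta(X_i)$. Divide them into $J$ folds of size $N$. The remaining $n'=n-JN$ samples from each distribution are held out, and $\hat\E_P,\hat\E_Q$ denote averages over them.

Let $h(x,\theta)$ be a network whose initialization $\theta_0$ is independent of the data and satisfies $h(\cdot,\theta_0)=0$. On each fold, run $T$ steps of gradient descent on all parameters:
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\frac1\lambda\nabla\hat L(\theta_t),\qquad
\hat L(\theta)=\frac1N\sum_{i\in\text{fold}}\Big(-(Y_i-\tfrac12)h(X_i,\theta)+\frac\lambda2h(X_i,\theta)^2\Big).
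\end{equation}
The critic from fold $j$ is $g_j=\frac12+\lambda h(\cdot,\theta_T)$, and we write $g=(g_1,\dots,g_J)$.

\subsection{Correcting the ensemble}

For $g\in\R^J$ with mean $\bar g$, define
\begin{equation}\label{eq:psihat}
\hat\psi_y(g)=\sum_{k=0}^J\frac{\psi_y^{(k)}(\bar g)}{k!}\,U_k(g-\bar g)
\quad\text{if }\bar g\in I\text{ and }|g-\bar g|_\infty\le2r,
\end{equation}
and $\hat\psi_y(g)=0$ otherwise. The estimator is
\begin{equation}\label{eq:est}
\hat D=\hat\E_P\,\hat\psi_1(g(x))+\hat\E_Q\,\hat\psi_0(g(x)).
\end{equation}

\begin{remark}[Reading the correction]
The term $k=0$ is the usual variational objective at the ensemble mean, and the term $k=1$ vanishes. The term $k=2$ equals $-\psi_y''(\bar g)/(2J)$ times the sample variance of the critics. All the $U_k(z)$ can be read off from the coefficients of $\prod_j(1+tz_j)$, in $O(J^2)$ operations.
\end{remark}

\section{Theory of the corrected ensemble}\label{sec:theory}

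In this section $\theta_0$ is fixed and $n$ is large enough that $J\ge4$ and $T\ge1$. We first replace each network by a linear smoother, then bound its bias and noise, and finally combine the critics. The proofs are given in Section \ref{sec:proofs}.

\subsection{Reduction to linear critics}

\begin{assumption}\label{as:net}
There are a map $\phi$ with $|\phi(x)|\le1$ on $\calX$, a number $\Lambda>0$, and a set $\calX_0$ with $\mu(\calX_0)\ge1-n^{-3}$ such that, for $x\in\calX_0$, the function $h(x,\cdot)$ is $C^1$ on the ball $|\theta-\theta_0|\le1/\Lambda$ and satisfies there
\[
|\nabla_\theta h(x,\theta)-\phi(x)|\le\Lambda|\theta-\theta_0| .
\]
The penalty weight satisfies $\lambda\ge\Lambda n^3$.
\end{assumption}

Thus $\phi$ is the tangent feature map at initialization. The exceptional set leaves room for activations with kinks, and any convention for the gradient may be used on it. Training the linearized model on a fold gives
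\begin{equation}\label{eq:lin}
\bar w_0=0,\qquad \bar w_{t+1}=\bar w_t-\frac1N\sum_{i\in\text{fold}}\big(\phi(X_i)^\top\bar w_t-Y_i+\tfrac12\big)\phi(X_i),
\qquad g^{\rm lin}=\tfrac12+\phi^\top\bar w_T .
\end{equation}

\begin{lemma}\label{lem:lazy}
Under Assumption \ref{as:net}, if $x$ and all inputs of fold $j$ lie in $\calX_0$, then $|g_j(x)-g^{\rm lin}_j(x)|\le1/n$.
\end{lemma}

\subsection{Bias and noise of a long-trained critic}

Let $\calF$ be the $\sigma$-algebra generated by all training inputs $X_i$. Decompose the error of the $j$-th linear critic as
\[
z_j=g^{\rm lin}_j-\eta=b_j+v_j,\qquad b_j=\E[z_j\mid\calF].
\]
Given $\calF$, the functions $v_1,\dots,v_J$ are independent and centered. The network enters our bounds only through the approximation error
\begin{equation}\label{eq:A}
\calA=\inf_w\Big\{\big\|\tfrac12+\phi^\top w-\eta\big\|_\mu^2+\frac{|w|^2}{T}\Big\}.
\end{equation}

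\begin{proposition}\label{prop:linear}
For each $j$ the following hold.

(i) For all $x\in\calX$ and $t>0$, $\E[v_j(x)^2\mid\calF]\le J^{-2}$ and $\Pr[|v_j(x)|>t\mid\calF]\le2e^{-2t^2J^2}$.

(ii) There is an event $E_j\in\calF$ with $\Pr[E_j^c]\le8Te^{-J^2/18}$ such that $\E[\one_{E_j}\|b_j\|_\mu^2]\le12\calA$ and, on $E_j$,
\[
\E[\langle\zeta,v_j\rangle_\mu^2\mid\calF]\le\|\zeta\|_\mu^2/N\qquad\text{for all }\zeta\in L^2(\mu).
\]
\end{proposition}

The bound on the noise at a single point is only logarithmically small. Along any fixed direction of $L^2(\mu)$, however, the noise is of order $N^{-1/2}$.

\subsection{End-to-end error bound}

The next lemma shows that the expansion point in \eqref{eq:psihat} hardly matters. In the analysis we can therefore move it from $\bar g$ to the unknown $\eta(x)$, which makes the expression affine in each critic.

\begin{lemma}\label{lem:center}
We have $|\hat\psi_y|\le2M$ everywhere. If $u\in[c,1-c]$ and $g,z\in\R^J$ satisfy $|z|_\infty\le r/2$ and $|g-u-z|_\infty\le\delta\le r/2$, then
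\[
\Big|\hat\psi_y(g)-\sum_{k=0}^J\frac{\psi_y^{(k)}(u)}{k!}U_k(z)\Big|\le M(J+1)2^{-J}+\frac{M\delta}{r}.
\]
\end{lemma}

We compare $\hat D$ with the oracle $D^*=\hat\E_P\psi_1(\eta)+\hat\E_Q\psi_0(\eta)$. It is unbiased for $D$ and has variance $V/n'$, where
\[
V={\rm Var}_P\big(f'(\rho)\big)+{\rm Var}_Q\big(f(\rho)-\rho f'(\rho)\big)\le2M^2
\]
is the efficient variance of the two-sample problem \cite{kand,bs}.

\begin{theorem}\label{thm:main}
There are $C$ and $n_0$, depending only on $f$ and $c$, such that under Assumptions \ref{as:f} and \ref{as:net}, for all $n\ge n_0$,
\begin{equation}\label{eq:main}
\E|\hat D-D^*|\le C\Big(\calA\log n+\frac1{\sqrt{n\log n}}\Big).
\end{equation}
In particular, $\E|\hat D-D|\le C(n^{-1/2}+\calA\log n)$.
\end{theorem}

\begin{remark}[Source conditions]
Let $\mathsf K$ be the integral operator of the kernel $\phi(x)^\top\phi(x')$ on $L^2(\mu)$. If $\eta-\frac12=\mathsf K^\beta\zeta$ with $0<\beta\le1/2$, expanding \eqref{eq:A} in eigenfunctions gives $\calA\le T^{-2\beta}\|\zeta\|_\mu^2$. Since $T$ has order $n/\log^4n$, the parametric rate holds for every $\beta>1/4$ when $\|\zeta\|_\mu$ is bounded. Membership in the reproducing kernel Hilbert space is the stronger condition $\beta=1/2$.
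\end{remark}

\section{Application to smooth density ratios}\label{sec:app}

For $s>0$, $1\le d_*\le d$ and $B>0$, let $\calC=\calC(s,d_*,B,c)$ be the class of pairs $(P,Q)$ on $[0,1]^d$ with $c\le\eta\le1-c$ that satisfy two conditions.
\begin{itemize}
\item[(C1)] The support $K$ of $\mu$ can be covered by $B\varepsilon^{-d_*}$ balls of radius $\varepsilon$, for every $\varepsilon\in(0,1]$.
\item[(C2)] The function $\eta-\frac12$ agrees $\mu$-almost everywhere with a function on $\R^d$ of H\"older norm $\|\cdot\|_{C^s}\le B$.
\end{itemize}
The norm in (C2) bounds the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older constants of those of order $k$. For $d_*=d$ and large $B$, (C1) is no restriction. Condition (C2) holds for some $B$ whenever $\log\rho$ has an extension in $C^s$.

\subsection{Rate and efficiency}

We use the two-layer network
\begin{equation}\label{eq:net}
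h(x,\theta)=\frac1{\sqrt m}\sum_{i=1}^ma_i\cos(\omega_i^\top x+\beta_i),\qquad m=n,\qquad\lambda=n^3\sqrt{(d+1)/m}.
\end{equation}
The neurons are initialized independently. We set $a_i=0$, draw $\beta_i$ uniformly from $[0,2\pi]$, draw a level $\ell_i$ uniformly from $\{0,\dots,J\}$, and draw $\omega_i\sim\calN(0,4^{\ell_i}I_d)$. Nothing here depends on $s$, $d_*$ or $B$. Computing $\hat D$ takes $O(dn^3)$ arithmetic operations and function evaluations.

\begin{lemma}\label{lem:approx}
The network \eqref{eq:net} satisfies Assumption \ref{as:net}. For $(P,Q)\in\calC$, we have $\E_{\theta_0}\calA\le CJ^{d+6}n^{-\min\{1,2s/d_*\}}$, where $C$ depends only on $s,d,B$.
\end{lemma}

\begin{theorem}\label{thm:holder}
Let $f$ satisfy Assumption \ref{as:f}, and use the network \eqref{eq:net}. There is $C$, depending only on $f,c,s,d,B$, such that for $n\ge n_0$,
\[
\sup_{(P,Q)\in\calC}\E|\hat D-D|\le C\big(n^{-1/2}+(\log n)^{d+7}\,n^{-2s/d_*}\big).
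\]
If $s>d_*/4$, then $\sqrt n(\hat D-D)$ converges in distribution to $\calN(0,V)$ for every $(P,Q)\in\calC$.
\end{theorem}

Mutual information is the KL divergence between a joint law $P$ and the product $Q$ of its marginals. Given $3n$ observations from $P$, keep $n$ of them and group the others in couples. The first component of one member of a couple and the second component of the other form a sample from $Q$. This gives the following consequence.

\begin{corollary}
If a joint law and the product of its marginals form a pair in $\calC$, the mutual information is estimated from $3n$ observations with the error bound of Theorem \ref{thm:holder}.
\end{corollary}

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $f$ satisfy Assumption \ref{as:f} with $f''(1)>0$. Let $d_*$ be an integer, and let $B$ be large enough that $[0,1]^{d_*}\times\{0\}$ satisfies (C1). There is $c_0>0$ such that, for all large $n$,
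\[
\inf_{\tilde D}\sup_{(P,Q)\in\calC}\E|\tilde D-D|\ge c_0\big(n^{-1/2}+(\log n)^{-2}\,n^{-2s/d_*}\big),
\]
where the infimum is over all estimators based on $n$ samples from each distribution.
\end{theorem}

The minimax exponent is thus $\min\{1/2,2s/d_*\}$, and gradient descent attains it. For $d_*=d$ and $s<d/4$, this exponent is smaller than the classical $4s/(4s+d)$. The difference comes from leaving $\mu$ unrestricted.

The class $\calC$ with $s>d/4$ does not contain the Barron-type classes of \cite{sg} when $d$ is large. The standard orthogonality argument for statistical queries \cite{blum} shows that, in that model, the cost of estimation on such classes has an exponent that grows with $d$.

\begin{proposition}\label{prop:sq}
Fix $d$ and $B>0$. Consider the pairs on $[0,1]^d$ with $\log\rho(x)=\sum_{k\in\mathbb Z^d}c_ke^{2\pi{\rm i}k^\top x}$ and $\sum_k(1+\|k\|_1^2)|c_k|\le B$. Suppose that a deterministic algorithm makes $q$ adaptive queries for $\E_P\chi$ or $\E_Q\chi$ with $|\chi|\le1$, receives arbitrary answers accurate to within $\tau$, and always estimates the KL divergence to within $\varepsilon$. Then $q/\tau^2\ge c_0\varepsilon^{-d/4}$ for all small $\varepsilon$, where $c_0>0$ depends only on $d$ and $B$.
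\end{proposition}

\section{Discussion}

For bounded smooth log density ratios, training by gradient descent costs nothing in the minimax exponent, and above the threshold $d_*/4$ it costs nothing in the asymptotic variance either. Lazy training has a statistical role in this result, because linearity in the labels is what centers the noise of each critic.

Several limitations remain. The guarantees concern the estimator \eqref{eq:est}, whose critics are trained with a quadratic loss, and they say nothing about training on the Donsker--Varadhan loss of \cite{mine}. The method needs a known two-sided bound on the ratio, and it does not cover non-smooth divergences such as total variation. For $s\le d_*/4$ the upper and lower bounds differ by logarithmic factors. Finally, the choices \eqref{eq:tuning} and the size of $\lambda$ were made to keep the proofs short, and we have not studied them numerically.

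\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:theory}}

Fix a fold. Let $S$ be the matrix with rows $\phi(X_i)^\top/\sqrt N$, and put $\hat\Sigma=S^\top S$ and $\Sigma=\int\phi\phi^\top d\mu$. Both matrices have trace at most one. Let $q_t(u)=\sum_{k<t}(1-u)^k$ and $W_t=q_t(\hat\Sigma)S^\top$. On $[0,1]$ we have $0\le q_t(u)\le t$ and $uq_t(u)=1-(1-u)^t\le1$, so
\begin{equation}\label{eq:W}
\|W_t\|^2\le t,\qquad\|\hat\Sigma^{1/2}W_t\|\le1 .
\end{equation}
The solution of \eqref{eq:lin} is $\bar w_t=W_t\tilde y$, where $\tilde y_i=(Y_i-\frac12)/\sqrt N$. In particular, $|\bar w_t|\le\sqrt t/2$.

\begin{proof}[Proof of Lemma \ref{lem:lazy}]
Put $w_t=\lambda(\theta_t-\theta_0)$ and $\varepsilon=\Lambda/\lambda$. Since $T\le n/2$, we have $4\varepsilon T^2\le1/n$. By \eqref{eq:gd},
\[
w_{t+1}=w_t-\frac1N\sum_i\big(\lambda h(X_i,\theta_t)-Y_i+\tfrac12\big)\nabla_\theta h(X_i,\theta_t).
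\]
Suppose that $|w_t|\le\sqrt T$. Then $|\theta_t-\theta_0|\le1/\Lambda$, and on $\calX_0$,
\[
|\nabla_\theta h-\phi|\le\varepsilon\sqrt T,\qquad|\lambda h-\phi^\top w_t|\le\varepsilon T/2,\qquad|\lambda h|+\tfrac12\le2\sqrt T .
\]
The update therefore differs from the linear update at $w_t$ by at most $2\varepsilon T+\varepsilon T/2\le3\varepsilon T$. As $\|{\rm Id}-\hat\Sigma\|\le1$, this gives $|w_{t+1}-\bar w_{t+1}|\le|w_t-\bar w_t|+3\varepsilon T$. By induction, $|w_t-\bar w_t|\le3\varepsilon T^2\le1/2$ and $|w_t|\le\sqrt T$ for all $t\le T$. Hence $|g_j(x)-g_j^{\rm lin}(x)|\le\varepsilon T/2+3\varepsilon T^2\le1/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Write $W=W_T$ and $\xi_i=Y_i-\eta(X_i)$, so that $v_j(x)=\phi(x)^\top W\xi/\sqrt N$. Given $\calF$, the $\xi_i$ are independent and centered, and each lies in an interval of length one.

\smallskip\noindent\underline{Proof of (i)}:
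By \eqref{eq:W}, the vector $W^\top\phi(x)/\sqrt N$ has squared norm at most $T/N\le J^{-2}$. This gives the variance bound, and Lemma \ref{lem:hoeff} gives the tail bound.

\smallskip\noindent\underline{Proof of (ii)}:
Let $E_j=\{\Sigma\preceq2\hat\Sigma+T^{-1}{\rm Id}\}$. Put $\Sigma_T=\Sigma+T^{-1}{\rm Id}$ and $H_i=\Sigma_T^{-1/2}\phi(X_i)\phi(X_i)^\top\Sigma_T^{-1/2}$, with mean $H$. Then
\[
0\preceq H_i\preceq T\,{\rm Id},\qquad H\preceq{\rm Id},\qquad{\rm tr}\,H\le T,\qquad\E(H-H_i)^2\preceq TH .
\]
If $E_j$ fails, then $\sum_i(H-H_i)$ has an eigenvalue larger than $N/2$. We apply Lemma \ref{lem:bern} with $t=N/2$ and $\mathsf V=NT(H+ee^\top)$, where $e$ is any unit vector. Here $NT\le\|\mathsf V\|\le2NT$ and ${\rm tr}\,\mathsf V/\|\mathsf V\|\le2T$, and the condition on $t$ holds because $N\ge16T$. We obtain $\Pr[E_j^c]\le8Te^{-N/(18T)}\le8Te^{-J^2/18}$.

On $E_j$, \eqref{eq:W} gives $\|\Sigma^{1/2}W\|^2\le3$. Thus the map $\mathsf W:y\mapsto\phi^\top Wy$ from $\R^N$ to $L^2(\mu)$ has norm at most $\sqrt3$. Since $\langle\zeta,v_j\rangle_\mu=(\mathsf W^*\zeta)^\top\xi/\sqrt N$ and each $\xi_i$ has conditional variance at most $1/4$, the bound on $\langle\zeta,v_j\rangle_\mu$ follows.

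For the bias, fix $w$ and let $R=\eta-\frac12-\phi^\top w$ and $R_N=(R(X_i))_i/\sqrt N$. Then
\[
b_j=-\phi^\top({\rm Id}-\hat\Sigma)^{T}w+\mathsf WR_N-R .
\]
Since $u(1-u)^{2T}\le1/(2T)$ on $[0,1]$, the first term has squared norm at most $2|w|^2/T$ on $E_j$. Therefore, on $E_j$,
\[
\|b_j\|_\mu^2\le3\big(2|w|^2/T+3|R_N|^2+\|R\|_\mu^2\big).
\]
Take expectations, use $\E|R_N|^2=\|R\|_\mu^2$, and minimize over $w$.
\end{proof}

We need two facts about symmetric means. Let $z_{-j}\in\R^{J-1}$ be $z$ with its $j$-th entry removed. For $k\ge1$,
\begin{equation}\label{eq:U}
\partial_jU_k(z)=\frac kJU_{k-1}(z_{-j}),\qquad|U_k(z)|\le\frac1J\sum_j|z_j|^k .
\end{equation}
The first follows by counting subsets, and the second by applying the arithmetic--geometric mean inequality to each product. Summing the first over $j$ gives $\sum_j\partial_jU_k=kU_{k-1}$.

\begin{proof}[Proof of Lemma \ref{lem:center}]
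By \eqref{eq:cauchy}, the $k$-th term of \eqref{eq:psihat} is at most $M2^{-k}$ in absolute value, which proves the first claim.

The hypotheses give $|g-u|_\infty\le r$. So every $t$ between $u$ and $\bar g$ lies in $I$ and satisfies $|g-t|_\infty\le2r$. Define $\Psi(t)=\sum_{k\le J}\psi_y^{(k)}(t)U_k(g-t)/k!$, so that $\Psi(\bar g)=\hat\psi_y(g)$. Its derivative telescopes:
\[
\Psi'(t)=\frac{\psi_y^{(J+1)}(t)}{J!}U_J(g-t),\qquad|\Psi'(t)|\le\frac{M(J+1)2^{-J}}{4r}.
\]
Hence $|\hat\psi_y(g)-\Psi(u)|\le M(J+1)2^{-J}$. Also, $|U_k(g-u)-U_k(z)|\le kr^{k-1}\delta$ by \eqref{eq:U}. Replacing $g-u$ by $z$ in $\Psi(u)$ thus changes it by at most $(M\delta/r)\sum_kk4^{-k}\le M\delta/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Constants $C$ depend only on $M$ and $r$, and $n$ is large in terms of $r$. Let $E=\bigcap_jE_j$. Since $|\hat D-D^*|\le6M$ and $\Pr[E^c]\le1/n$, it suffices to bound $\E[\one_E|\hat D-D^*|]$.

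\smallskip\noindent\underline{Second moments}:
Define the $\calF$-measurable objects
\[
G=\{x:\max_j|b_j(x)|\le r/4\},\qquad\sigma_j^2(x)=\E[z_j(x)^2\mid\calF],\qquad\bar\sigma^2=\frac1J\sum_j\sigma_j^2 .
\]
By Proposition \ref{prop:linear}, $\sigma_j^2\le b_j^2+J^{-2}$, and this is at most $r^2$ on $G$. The same proposition and Markov's inequality give
\begin{equation}\label{eq:G}
\E[\one_E\,\mu(G^c)]\le CJ\calA,\qquad\E[\one_E\|\bar\sigma\|_\mu^2]\le12\calA+J^{-2}.
\end{equation}
For $x\in G$ and $k\ge1$, Jensen's inequality, conditional independence and \eqref{eq:U} yield
\begin{equation}\label{eq:U2}
\E[U_k(z(x))^2\mid\calF]\le U_k\big(\sigma_1^2(x),\dots,\sigma_J^2(x)\big)\le r^{2k-2}\bar\sigma^2(x).
\end{equation}
The same bound holds for $z_{-j}$ with an extra factor $2$. Define
\[
R_y(x)=\one_G(x)\sum_{k=1}^J\frac{\psi_y^{(k)}(\eta(x))}{k!}U_k(z(x)).
\]
By \eqref{eq:cauchy}, \eqref{eq:U2} and Minkowski's inequality,
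\begin{equation}\label{eq:R}
\E[R_y(x)^2\mid\calF]\le\one_G(x)M^2\bar\sigma^2(x)/r^2\le M^2 .
\end{equation}

\smallskip\noindent\underline{Replacing the estimator by a polynomial}:
Let $\Delta_y(x)=\hat\psi_y(g(x))-\psi_y(\eta(x))-R_y(x)$. Let $\Omega_x$ be the event that $x$ and all training inputs lie in $\calX_0$ and that $\max_j|v_j(x)|\le r/4$. By Proposition \ref{prop:linear}(i),
\[
\int\Pr[\Omega_x^c]\,d\mu(x)\le(n+1)n^{-3}+2Je^{-r^2J^2/8}\le Cn^{-2}.
\]
There are three cases.
\begin{itemize}
\item If $x\notin G$, then $|\Delta_y(x)|\le3M$.
\item If $x\in G$ and $\Omega_x$ holds, then $|z(x)|_\infty\le r/2$. Lemmas \ref{lem:lazy} and \ref{lem:center}, with $u=\eta(x)$ and $\delta=1/n$, give $|\Delta_y(x)|\le CJ/n$.
\item By Cauchy--Schwarz and \eqref{eq:R}, $\E[\one_{\Omega_x^c}|\Delta_y(x)|]\le4M\Pr[\Omega_x^c]^{1/2}$.
\end{itemize}
Together with \eqref{eq:G}, these give $\E[\one_E\int|\Delta_y|\,d\mu]\le C(J\calA+J/n)$. The held-out samples are independent of the training data, and $P,Q\le2\mu$. Therefore
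\begin{equation}\label{eq:step1}
\E\big[\one_E\,|\hat D-D^*-\hat\E_PR_1-\hat\E_QR_0|\big]\le C(J\calA+J/n).
\end{equation}

\smallskip\noindent\underline{The held-out fluctuation}:
Let $Z=\E_PR_1+\E_QR_0$. Given the training data, $\hat\E_PR_1+\hat\E_QR_0$ has mean $Z$ and variance at most $2(\|R_1\|_\mu^2+\|R_0\|_\mu^2)/n'$. Since $n'\ge n/2$, \eqref{eq:G} and \eqref{eq:R} give
\begin{equation}\label{eq:step2}
\E\big[\one_E(\hat\E_PR_1+\hat\E_QR_0-Z)^2\big]\le C(\calA+J^{-2})/n .
\end{equation}

\smallskip\noindent\underline{The conditional mean of $Z$}:
We have $Z=2\int(\eta R_1+(1-\eta)R_0)\,d\mu$. The term $k=1$ cancels by \eqref{eq:orth}, so
\[
Z=\int_G\sum_{k=2}^J\alpha_k(x)U_k(z(x))\,d\mu(x)
\]
with deterministic coefficients $|\alpha_k|\le2M(4r)^{-k}$. Each product in $U_k$ involves distinct folds, so $\E[U_k(z(x))\mid\calF]=U_k(b(x))$. On $G$, \eqref{eq:U} gives $|U_k(b)|\le r^{k-2}J^{-1}\sum_jb_j^2$. Hence
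\begin{equation}\label{eq:step3}
\E\big[\one_E\,|\E[Z\mid\calF]|\big]\le C\calA .
\end{equation}

\smallskip\noindent\underline{The conditional variance of $Z$}:
Given $\calF$, $Z$ is affine in each $v_j$. By \eqref{eq:U},
\[
Z-\E[Z\mid\calF,v_{-j}]=\langle\zeta_j,v_j\rangle_\mu,\qquad\zeta_j=\frac{\one_G}J\sum_{k=2}^Jk\,\alpha_k\,U_{k-1}(z_{-j}).
\]
The function $\zeta_j$ is conditionally independent of $v_j$, and \eqref{eq:U2} gives $\E[\|\zeta_j\|_\mu^2\mid\calF]\le CJ^{-2}\|\bar\sigma\|_\mu^2$. By Lemma \ref{lem:es} and Proposition \ref{prop:linear}(ii), ${\rm Var}(Z\mid\calF)\le C\|\bar\sigma\|_\mu^2/(JN)$ on $E$. Since $JN\ge n/(2J)$,
\begin{equation}\label{eq:step4}
\E[\one_E{\rm Var}(Z\mid\calF)]\le CJ(\calA+J^{-2})/n .
\end{equation}

Combining \eqref{eq:step1}--\eqref{eq:step4},
\[
\E|\hat D-D^*|\le C\big(J\calA+J/n+(J\calA/n)^{1/2}+(nJ)^{-1/2}\big).
\]
Now $(J\calA/n)^{1/2}\le J\calA+1/n$ and $J/n\le C(nJ)^{-1/2}$, which proves \eqref{eq:main}. The last claim follows from $\E|D^*-D|\le(V/n')^{1/2}$.
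\end{proof}

\subsection{Proofs in Section \ref{sec:app}}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
At $\theta_0$, the gradient $\phi(x)$ has entries $\cos(\omega_i^\top x+\beta_i)/\sqrt m$ in the $a$-coordinates and zeros elsewhere, so $|\phi|\le1$. Put $\Lambda=\sqrt{(d+1)/m}$. Since $|(x,1)|^2\le d+1$, the $a$-block of the gradient changes by at most $\Lambda$ times the displacement of $(\omega,\beta)$, and the $(\omega,\beta)$-block has norm at most $\Lambda|a|$. Assumption \ref{as:net} thus holds with $\calX_0=[0,1]^d$.

To bound $\calA$, we decompose the target across scales, localize each piece near $K$ as in \cite{hs}, and sample Fourier features as in \cite{rr}. Let $\tilde\eta$ be the extension of $\eta-\frac12$ in (C2). We use the convention $\hat F(\omega)=\int F(x)e^{-{\rm i}\omega^\top x}dx$. Put $L=\lceil J/d_*\rceil\le J$, so that $n^{1/d_*}\le2^L\le4n^{1/d_*}$.

\smallskip\noindent\underline{Decomposition}:
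Choose a real, even $\hat\chi\in C_c^\infty(\R^d)$ equal to one near the origin. Define Schwartz functions by
\[
\hat\kappa^0(\omega)=e^{|\omega|^2/2}\hat\chi(\omega),\qquad\hat\kappa(\omega)=e^{|\omega|^2/2}\big(\hat\chi(\omega)-\hat\chi(2\omega)\big).
\]
All moments of $\kappa$ vanish, and $\chi$ has integral one and vanishing higher moments. A subscript $\ell$ on $\chi$ or $\kappa$ denotes the dilation $2^{\ell d}\chi(2^\ell\cdot)$ or $2^{\ell d}\kappa(2^\ell\cdot)$. Let $\Gamma_\ell$ be the density of $\calN(0,4^{-\ell}I_d)$. Put $F_0=\kappa^0*\tilde\eta$ and $F_\ell=\kappa_\ell*\tilde\eta$ for $\ell\ge1$. Telescoping the Fourier transforms of the kernels, and applying Taylor's theorem to $\tilde\eta$, we get
\[
\chi_L*\tilde\eta=\sum_{\ell=0}^L\Gamma_\ell*F_\ell,\qquad\sup|F_\ell|\le C2^{-\ell s},\qquad\sup|\chi_L*\tilde\eta-\tilde\eta|\le C2^{-Ls}.
\]
Let $F_\ell^\circ$ equal $F_\ell$ within distance $J2^{-\ell}$ of $K$ and zero elsewhere, and put $u=\sum_{\ell\le L}\Gamma_\ell*F_\ell^\circ$. A standard Gaussian vector has norm above $J$ with probability at most $C/n$, so
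\begin{equation}\label{eq:uerr}
\sup_K|u-\tilde\eta|\le C(n^{-s/d_*}+n^{-1}).
\end{equation}
By (C1), the support of $F_\ell^\circ$ has volume at most $CJ^d2^{-\ell(d-d_*)}$.

\smallskip\noindent\underline{Random features}:
Let $\omega\sim\calN(0,4^\ell I_d)$ and let $\beta$ be uniform on $[0,2\pi]$. Fourier inversion and the identity $\E_\beta[2\cos(\beta-t)\cos(t'+\beta)]=\cos(t+t')$ give
\[
(\Gamma_\ell*F_\ell^\circ)(x)=\E[\gamma_\ell(\omega,\beta)\cos(\omega^\top x+\beta)],\qquad
\gamma_\ell=2(2\pi)^{-d/2}2^{\ell d}\,{\rm Re}\big(\hat F_\ell^\circ(\omega)e^{-{\rm i}\beta}\big).
\]
The density of $\omega$ is at most $2^{-\ell d}$, so by Plancherel's theorem
\[
\E\gamma_\ell^2\le C2^{\ell d}\int(F_\ell^\circ)^2\le CJ^d2^{\ell(d_*-2s)}.
\]
Put $\gamma_\ell=0$ for $\ell>L$. Let $w$ have $a$-coordinates $w_i=(J+1)\gamma_{\ell_i}(\omega_i,\beta_i)/\sqrt m$ and zeros elsewhere. Then
\[
\E|w|^2=(J+1)\sum_{\ell\le L}\E\gamma_\ell^2\le CJ^{d+2}\max\{1,n^{1-2s/d_*}\}.
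\]
Moreover, $\phi(x)^\top w$ is an average of $m$ independent terms, with mean $u(x)$ and variance at most $\E|w|^2/m$. Since $m\ge T$, we obtain $\E\calA\le\|u-\tilde\eta\|_\mu^2+2\E|w|^2/T$. The lemma follows from \eqref{eq:uerr} and $T\ge n/(4J^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Apply Theorem \ref{thm:main} conditionally on $\theta_0$, and average using Lemma \ref{lem:approx}. Since $J^{d+7}/n\le Cn^{-1/2}$, this gives the rate. If $s>d_*/4$, it also gives $\sqrt n\,\E|\hat D-D^*|\to0$. The central limit theorem for $D^*$ and $n'/n\to1$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\underline{A family of pairs}:
Choose $3n$ grid points $x_i^+,x_i^-,x_i^0$, $i\le n$, in $[0,1]^{d_*}\times\{0\}$, with mutual distances at least $\varepsilon=c_1n^{-1/d_*}$. Call the $i$-th triple block $i$. For $p_i\in[0,1]$ and $\delta_i\in\{0,\pm\delta\}$, define
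\[
P(x_i^\pm)=\frac{p_i(1\pm\delta_i)}{2n},\qquad Q(x_i^\pm)=\frac{p_i(1\mp\delta_i)}{2n},\qquad P(x_i^0)=Q(x_i^0)=\frac{1-p_i}n .
\]
Then $\eta-\frac12$ equals $\pm\delta_i/2$ at $x_i^\pm$ and zero at $x_i^0$. Interpolating these values by disjoint smooth bumps of radius $\varepsilon/3$ gives a function of $C^s$ norm at most $C\delta\varepsilon^{-s}$. All these pairs therefore belong to $\calC$ if $\delta=c_2n^{-s/d_*}$ with $c_2$ small. Their divergence is
\[
D=\frac{\Delta(\delta)}n\sum_ip_i\one\{\delta_i\ne0\},\qquad
\Delta(\delta)=\frac{1-\delta}2f\Big(\frac{1+\delta}{1-\delta}\Big)+\frac{1+\delta}2f\Big(\frac{1-\delta}{1+\delta}\Big).
\]
The function $\Delta$ is analytic and even, with $\Delta(\delta)=2f''(1)\delta^2+O(\delta^4)$.

\smallskip\noindent\underline{Two priors}:
By Markov's inequality for polynomials, every polynomial $\pi$ of degree at most $J$ satisfies $|\pi'(0)|\le2J^2\sup_{[0,1]}|\pi|$. The Hahn--Banach and Riesz theorems represent $\pi\mapsto\pi'(0)$ by a signed measure on $[0,1]$ of total variation at most $2J^2$. Normalizing it gives a signed measure $\nu$ of total variation one with
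\[
\int p\,d\nu\ge\frac1{2J^2},\qquad\int p^k\,d\nu=0\quad(2\le k\le J).
\]
Let $[0,1]=A_+\cup A_-$ be a Hahn decomposition of $\nu$. Under the prior $\Pi_\pm$, the blocks are independent and $p_i\sim|\nu|$. We take $\delta_i$ uniform on $\{\pm\delta\}$ if $p_i\in A_\pm$, and $\delta_i=0$ otherwise.

The two priors have the same moments $\E[p_i^k(p_i\delta_i)^l]$ for $k+l\le J$. For $l=0$ this holds because $p_i$ has the same law under both. For odd $l$ both moments vanish. For even $l\ge2$ their difference is $\delta^l\int p^{k+l}d\nu=0$.

\smallskip\noindent\underline{Indistinguishability}:
Each block has mass $1/n$ under both $P$ and $Q$. The block indices of the $2n$ observations are thus i.i.d.\ uniform, whatever the parameters. Given these indices, the likelihood is a product over blocks of polynomials in $(p_i,p_i\delta_i)$, each of degree at most the number of observations in its block. Hence the two mixture laws coincide on the event that no block receives more than $J$ observations. Their total variation distance is at most $n\binom{2n}Jn^{-J}\le n2^J/J!$, which tends to zero.

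\smallskip\noindent\underline{Separation}:
The prior means of $D$ differ by $\Delta(\delta)\int p\,d\nu\ge\gamma:=\Delta(\delta)/(2J^2)$, and the prior variances are at most $\Delta(\delta)^2/n$. Under each prior, $D$ is therefore within $\gamma/4$ of its mean with probability $1-o(1)$. On that event, an estimate with error below $\gamma/4$ identifies the prior by comparison with the midpoint of the two means. The two error probabilities of any test sum to at least $1-o(1)$. So under one of the priors, $|\tilde D-D|\ge\gamma/4$ with probability at least $1/2-o(1)$. This proves the lower bound of order $n^{-2s/d_*}/\log^2n$.

For the term $n^{-1/2}$, use a single block of total mass one with $p_1=1$. Fix a small $\delta_0>0$ with $\Delta'(\delta_0)>0$, and compare $\delta_1=\delta_0$ with $\delta_1=\delta_0+n^{-1/2}$. The two laws of the data have bounded KL divergence, and the two values of $D$ differ by order $n^{-1/2}$. Le Cam's two-point bound \cite[Chapter 2]{tsy} finishes the proof.
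\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sq}]
Let $Q$ be uniform. For $k\in\{1,\dots,L\}^d$, let $P_k$ have density $1+t\cos(2\pi k^\top x)$, where $t=c_1/L^2$. Expanding the logarithm shows that the weighted Fourier norm of $\log\rho$ is at most $\sum_{j\ge1}t^j(1+j^2d^2L^2)/j$, which is at most $B$ for small $c_1$. The KL divergence of $P_k$ from $Q$ is at least $t^2/6$. This exceeds $2\varepsilon$ for some $L$ of order $\varepsilon^{-1/4}$.

Answer every query as if $P=Q$. By Bessel's inequality, $\sum_k(\E_{P_k}\chi-\E_Q\chi)^2\le1$, so each answer is invalid for at most $\tau^{-2}$ indices $k$. If $q\tau^{-2}<L^d$, all answers are valid both for $P=Q$ and for some $P_k$. The output cannot be within $\varepsilon$ of both divergences.
\end{proof}

\appendix

\section{Concentration lemmas}

\begin{lemma}[Hoeffding]\label{lem:hoeff}
Let $\xi_1,\dots,\xi_N$ be independent and centered, each taking values in an interval of length one. Then $\Pr[|a^\top\xi|>t]\le2e^{-2t^2/|a|^2}$ for all $a\in\R^N$ and $t>0$.
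\end{lemma}

\begin{lemma}[Efron--Stein]\label{lem:es}
If $Z$ is a square-integrable function of independent random elements $v_1,\dots,v_J$, then ${\rm Var}(Z)\le\sum_j\E(Z-\E[Z\mid v_{-j}])^2$.
\end{lemma}

\begin{lemma}[Matrix Bernstein with intrinsic dimension, {\cite[Theorem 7.7.1]{tropp}}]\label{lem:bern}
Let $A_1,\dots,A_N$ be independent, centered, symmetric random matrices whose largest eigenvalues are at most one, and let $\mathsf V\succeq\sum_i\E A_i^2$. For $t\ge\|\mathsf V\|^{1/2}+1/3$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_iA_i\Big)\ge t\Big]\le\frac{4\,{\rm tr}\,\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{t^2/2}{\|\mathsf V\|+t/3}\Big).
\]
\end{lemma}

\end{document}
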